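# Black-box solvers for split inverse problems: the exact accuracy threshold and the exponential cost of passing it

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study split inverse problems with closed convex solution sets, in which each component problem is accessible only through a solver that sends a starting point to a solution. A solver has constant $K\ge1$ if it moves points at most $K$ times as far as the metric projection does, or if it multiplies the distance to every solution by at most $K$. We assume that the split problem has a solution of norm at most $R$, and we count only solver calls. When the domain of the operator $A$ is infinite-dimensional, the infimum of the residuals that a bounded number of calls can guarantee is exactly
$$R\Big(\|A\|\sqrt{K_1^2-1}+\|A\|_e\sqrt{K_2^2-1}\Big),$$
where $\|A\|_e$ is the essential norm. In $\mathbb R^d$, for fixed constants and accuracy and the worst $A$ with $\|A\|\le1$, we find the exact exponential growth rate of the randomized complexity. The main step is to show that, for fixed $1<L<K$, computing an $L$-approximate projection from a solver with constant $K$ has randomized complexity $(K/L)^{d+o(d)}$. No interior point or transversality is assumed.

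*AMS Mathematics Subject Classification (2020):* 47J25; 90C25; 90C60; 68Q25; 52A23.

*Key words and phrases:* split inverse problem; approximate projection; Lipschitz retraction; oracle complexity; essential norm

## 1. Introduction

Let $A:H_1\to H_2$ be a nonzero bounded linear operator between real Hilbert spaces. The split inverse problem of Censor, Gibali and Reich [3] couples a problem in $H_1$ with a problem in $H_2$. In terms of their solution sets $\Omega_1$ and $\Omega_2$, it reads
$$\text{find } x^*\in\Omega_1 \text{ with } Ax^*\in\Omega_2. \tag{1.1}$$
Throughout, both sets are closed and convex. This covers the split feasibility problem [2] and the split common fixed point problem [4]. It also covers the problem of Gebrie and Wangkeeree [7], where each $\Omega_i$ is the solution set of a system of equilibrium and fixed point problems.

Many methods for (1.1) descend from Byrne's iteration [2]
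$$x_{n+1}=P_{\Omega_1}\big(x_n+\gamma A^*(P_{\Omega_2}Ax_n-Ax_n)\big). \tag{1.2}$$
In [7], the two sides are handled by different tools: subgradient steps in $H_1$ and resolvents in $H_2$. The analysis can join them because neither increases the distance to a solution, up to summable errors [7, Lemmas 3.3 and 3.4]. This raises a question about the model (1.1) itself. *If each of the two problems can be solved, by whatever means, can the two solvers be combined?*

We regard a solver for $\Omega$ as a map $S:H\to\Omega$ from starting points to solutions. We require only that
$$\|Sx-x\|\le K\operatorname{dist}(x,\Omega)\quad\forall x, \qquad\text{or}\qquad \|Sx-z\|\le K\|x-z\|\quad\forall x,\ \forall z\in\Omega. \tag{1.3}$$
The second condition holds for every $K$-Lipschitz retraction. It also holds for the limit map of any iteration that converges to a solution and is Fejér monotone in a norm $|\cdot|$ with $\|x\|\le|x|\le K\|x\|$.

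Earlier convergence results for such relative errors use extra structure:

- Kruger and Thao [12] and Drusvyatskiy and Lewis [5] treat inexact alternating projections under transversality-type conditions.
- Golbabaee and Davies [8] treat the first condition in (1.3) under an embedding assumption on $A$. The quantity $\sqrt{K^2-1}$ already occurs in their estimates.
- Lauga and Vaiter [13] allow inexact proximal maps with Lipschitz constant above one in the presence of strong convexity.
- In finite dimension a solver decides membership in $\Omega$. The reduction of optimization to membership [9], however, needs a known ball inside the set.

On the negative side, Hegde, Indyk and Schmidt [11] observed that a constant-factor projection can stall iterative hard thresholding. Garber [6] proves lower bounds for a different weakening of the proximal oracle. We know of no earlier result that determines what arbitrary algorithms can achieve under (1.3) alone.

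We obtain three such results. Suppose that (1.1) has a solution of norm at most $R$, and that we seek $x\in\Omega_1$ and $y\in\Omega_2$ with $\|Ax-y\|\le\varepsilon$.

First, if $\dim H_1=\infty$, there is a sharp threshold
$$\varepsilon_*=R\Big(\|A\|\sqrt{K_1^2-1}+\|A\|_e\sqrt{K_2^2-1}\Big). \tag{1.4}$$
Above it, a deterministic method succeeds with a bounded number of solver calls. Below it, no bounded number suffices, even with randomization (Theorem 3.3). The two sides play different roles: compactness of $A$ removes the effect of $K_2$ on the threshold, but not that of $K_1$.

Second, in $\mathbb R^d$ a solver can be improved. For fixed $1<L<K$, computing an $L$-approximate projection has randomized complexity $(K/L)^{d+o(d)}$ (Theorem 3.8). The upper bound is the hardest part of the paper. It rests on a measure estimate for nested convex sets (Lemma 3.7).

Third, let $H_1=H_2=\mathbb R^d$, $R=1$ and $\|A\|\le1$, and fix $K_1,K_2,\varepsilon$. The worst-case randomized complexity of (1.1) is then $\lambda^{d+o(d)}$ (Theorem 3.9), where
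$$\lambda=\min\{s\ge1:\psi(s)\le\varepsilon\},\qquad \psi(s)=\sum_{i=1}^2\sqrt{\big(K_i^2/s^2-1\big)_+}. \tag{1.5}$$
When $\lambda=1$, this means that the complexity is subexponential in $d$.

Section 2 describes the model, two known tools and the example behind all our lower bounds. Section 3 contains the algorithms and the theorems. We close with the questions that remain open.

## 2. Preliminaries

We write $B(x,r)$ for a closed ball, $s_+=\max\{s,0\}$, and $P_Q$ for the metric projection onto a nonempty closed convex set $Q$. The following properties are standard:

(i) $P_Q$ and $I-P_Q$ are monotone and nonexpansive;

(ii) $\langle x-P_Qx,\,y-P_Qx\rangle\le0$ for all $y\in Q$;

(iii) the gradient of $\frac12\operatorname{dist}(\cdot,Q)^2$ is $I-P_Q$.

The essential norm is $\|A\|_e=\inf\{\|A-F\|:F\text{ has finite rank}\}$. It vanishes exactly when $A$ is compact.

**Definition 2.1.** Let $\Omega\subset H$ be nonempty, closed and convex, and let $K\ge1$. A map $S:H\to\Omega$, not necessarily continuous, is a *$K$-solver* if it satisfies at least one of the following.

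**Condition I.** $\|Sx-x\|\le K\operatorname{dist}(x,\Omega)$ for all $x\in H$.

**Condition II.** $\|Sx-z\|\le K\|x-z\|$ for all $x\in H$ and $z\in\Omega$.

An *instance* of (1.1) consists of the sets $\Omega_i$ and $K_i$-solvers $S_i$, such that some solution satisfies $\|x^*\|\le R$. An *$\varepsilon$-solution* is a pair $(x,y)\in\Omega_1\times\Omega_2$ with $\|Ax-y\|\le\varepsilon$.

We use the oracle model of [15]. A method knows $A,R,K_1,K_2,\varepsilon$. It learns about the instance only by calling the solvers at adaptively chosen points, and all other computation is free. A randomized method is a deterministic method that depends measurably on a random seed. Bounds on the number of calls hold for every seed.

The first tool is the Yudin–Nemirovskii reduction of optimization to weak membership.

**Lemma 2.2.** [9, Theorem 4.3.13] *There is an increasing polynomial $\Pi$ with the following property. Let $X\subset\mathbb R^k$ be closed and convex, with $B(0,\frac12)\subset X\subset B(0,M)$ and $M\ge1$. Let $f$ be a known convex $\Lambda$-Lipschitz function, with $\Lambda\ge1$. Let $0<\delta<\frac12$, and let $N_0\ge\Pi(k+\log(M\Lambda/\delta))$.*

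*Suppose that a test, given $u$, correctly asserts either that $\operatorname{dist}(u,X)\le2^{-N_0}$ or that $u\notin X$. Then a deterministic algorithm, using at most $N_0$ tests, finds $u$ with*
$$\operatorname{dist}(u,X)\le\delta,\qquad f(u)\le\min_Xf+\delta.$$

The second tool is the grid sampler of Applegate and Kannan.

**Lemma 2.3.** [1] *Let $\Lambda$ be a positive integer, and let $\varphi$ be convex and $\Lambda$-Lipschitz on a cube $Y\subset\mathbb R^d$ of integer side at most $\Lambda$. Divide $Y$ into cells of side $1/(d\Lambda)$. Let $\tilde\varphi$ be a function on their centres with $|\tilde\varphi-\varphi|\le1$.*

*With $\operatorname{poly}(d,\Lambda)$ evaluations of $\tilde\varphi$, one can draw a random centre so that the centre of each cell $Z$ has probability at least $c_0\int_Ze^{-\varphi}\big/\int_Ye^{-\varphi}$. Here $c_0>0$ is an absolute constant.*

To obtain this form, run the lazy nearest-neighbour Metropolis walk with weights $e^{-\tilde\varphi}$. On each cell, the weight is within a factor $e^2$ of $e^{-\varphi}$. The isoperimetric inequality for log-concave measures [1, 14] therefore gives conductance at least $1/\operatorname{poly}(d,\Lambda)$. All stationary probabilities are at least $e^{-\operatorname{poly}(d,\Lambda)}$. By [16], after polynomially many steps every centre has at least half its stationary probability.

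**Example 2.4** (a hidden ray). Let $e,h$ be orthogonal unit vectors, and let $a\ge0$ satisfy $L:=\sqrt{1+a^2}<K$. Put $\zeta=(h-ae)/L$, and let $\Omega=p+\mathbb R_+\zeta$ be the ray with apex $p$. For $u=x-p$, set $s=\langle u,\zeta\rangle$ and $r=\|u-s\zeta\|$, and define
$$Sx=p+\big(s-r\sqrt{K^2-1}\big)_+\zeta.$$

By the Cauchy–Schwarz inequality, $S$ is a $K$-Lipschitz retraction onto $\Omega$. If $s\le0$, then $Sx=P_\Omega x$. If $s>0$, then $\operatorname{dist}(x,\Omega)=r$ and $\|Sx-x\|^2\le r^2+(K^2-1)r^2$. Thus $S$ satisfies both Condition I and Condition II.

Let $w$ be the component of $u$ orthogonal to $e$. Put $\chi=\langle w,h\rangle/\|w\|$, with $\chi=0$ if $w=0$. Then $s^2\le\|u\|^2(a^2+\chi^2)/L^2$. On the other hand, $Sx\ne p$ forces $s^2>(1-K^{-2})\|u\|^2$. Hence
$$Sx\ne p\quad\Longrightarrow\quad \chi^2>1-L^2/K^2. \tag{2.1}$$

Now let $H=\mathbb R^d$ with $d\ge3$. Fix $p$, $e$ and $x$, and let $h$ be uniform on the unit sphere of $e^\perp$. If $w\neq0$, then $1-\chi^2$ has density proportional to $t^{(d-4)/2}(1-t)^{-1/2}$ on $(0,1)$. The substitution $t=(L/K)^2t'$ gives
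$$\Pr(Sx\ne p)\le(L/K)^{d-2}. \tag{2.2}$$

In the lower bounds, the *null run* of a method is its run when every ray solver is replaced by the constant map to its apex. For a fixed seed, the true run equals the null run unless, at some query of the null run, a ray solver returns a point other than its apex.

## 3. Main result

Write $\tau_i=\sqrt{K_i^2-1}$. We first reduce Condition II to Condition I with an arbitrarily small loss in the constant.

**Lemma 3.1.** *Let $S$ be a $K$-solver with $K>1$. For $q\in H$, put*
$$u_0=q,\qquad s_k=Su_k,\qquad u_{k+1}=q+K^{-2}(s_k-q).$$
*Then*
$$\min_{k<n}\|s_k-q\|^2\le K^2\Big(1+\frac{K^2}{(K^2-1)n}\Big)\operatorname{dist}(q,\Omega)^2.$$
*Consequently, whenever $1\le K<K'$, a $K$-solver yields a solver satisfying Condition I with constant $K'$. Each evaluation takes a number of calls that depends only on $K$ and $K'$.*

*Proof.* Under Condition I, take $k=0$. Under Condition II, translate so that $q=0$, and let $z=P_\Omega0$. Then
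$$(1-K^{-2})\big(\|s_k\|^2-K^2\|z\|^2\big)=\|s_k-z\|^2-K^2\|u_{k+1}-z\|^2\le K^2\big(\|u_k-z\|^2-\|u_{k+1}-z\|^2\big).$$
Summing over $k<n$ gives the inequality. For the last assertion with $K=1$, regard $S$ as a solver with a constant in $(1,K')$. □

### 3.1. The accuracy threshold in Hilbert spaces

The first algorithm is a parallel variant of (1.2) with Tikhonov regularization; compare Xu [17]. Its regularization weights are matched to the constants of the solvers.

**Condition 1**

(C1) $S_i$ satisfies Condition I with constant $K_i>1$.

(C2) The points $q_i\in H_i$ and the numbers $R_i>0$ satisfy $\|x^*-q_1\|\le R_1$ and $\|Ax^*-q_2\|\le R_2$ for some solution $x^*$.

(C3) $\sigma_1\ge\|A\|$, $\ \sigma_2=1$, $\ \beta=\sum_i\sigma_i\tau_iR_i$, and $\alpha_i=\beta\sigma_i\tau_i/R_i$.

(C4) $\gamma_i=\omega/(K_i^2\alpha_i)$, where $\omega>0$ is the largest number for which $\gamma_i(2\sigma_i^2+\alpha_i)\le1$ for $i=1,2$.

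**Algorithm 3.1**

**Initialization:** Set $x_1=S_1q_1$ and $y_1=S_2q_2$.

**Step 1.** Compute $r_n=Ax_n-y_n$.

**Step 2.** Compute in parallel
$$x_{n+1}=S_1\big(x_n-\gamma_1[A^*r_n+\alpha_1(x_n-q_1)]\big),$$
$$y_{n+1}=S_2\big(y_n-\gamma_2[-r_n+\alpha_2(y_n-q_2)]\big).$$

**Step 3.** Increase $n$ by one and return to Step 1.

**Lemma 3.2.** *Under Condition 1,*
$$\min_{k\le n}\|r_k\|^2\le\beta^2+C/n,$$
*where $C$ depends only on the numbers $K_i,\sigma_i,R_i$.*

*Proof.* Write
$$(w_1,w_2)=(x_n,y_n),\qquad (z_1,z_2)=(x^*,Ax^*),\qquad (v_1,v_2)=(A^*r_n,-r_n).$$
Let $\Delta_i$ be the change of $w_i$ in Step 2, and put
$$F_n=\tfrac12\|r_n\|^2+\tfrac12\sum_i\alpha_i\|w_i-q_i\|^2,\qquad g_i=v_i+\alpha_i(w_i-q_i).$$
Expanding the squares and using (C4), we get
$$F_{n+1}-F_n\le\sum_i\Big(\langle g_i,\Delta_i\rangle+\frac{\|\Delta_i\|^2}{2\gamma_i}\Big)=\sum_i\frac{\|\Delta_i+\gamma_ig_i\|^2-\gamma_i^2\|g_i\|^2}{2\gamma_i}.$$

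Since $\gamma_i\alpha_i\le1$, the point $w_i+\gamma_i\alpha_i(z_i-w_i)$ lies in $\Omega_i$. Condition I therefore gives
$$\|\Delta_i+\gamma_ig_i\|\le K_i\gamma_i\|v_i+\alpha_i(z_i-q_i)\|.$$
Combining this with $\|g_i\|^2\ge2K_i^2\langle g_i,v_i\rangle-K_i^4\|v_i\|^2$, we obtain
$$F_{n+1}-F_n\le\frac\omega2\sum_i\Big(\frac{\tau_i^2}{\alpha_i}\|v_i\|^2+2\langle v_i,z_i-w_i\rangle+\alpha_iR_i^2\Big).$$

Now $\|v_i\|\le\sigma_i\|r_n\|$ and $\sum_i\langle v_i,z_i-w_i\rangle=-\|r_n\|^2$. By (C3), $\sum_i\tau_i^2\sigma_i^2/\alpha_i=1$ and $\sum_i\alpha_iR_i^2=\beta^2$. Thus
$$F_{n+1}-F_n\le-\frac\omega2\big(\|r_n\|^2-\beta^2\big).$$
At $n=1$ we have $\|w_i-q_i\|\le K_iR_i$ and $\|r_1\|\le\sum_i\sigma_i(K_i+1)R_i$, which bounds $F_1$. Summation proves the lemma. □

**Theorem 3.3.** *Let $K_1,K_2\ge1$, and let $\varepsilon_*$ be given by (1.4).*

*(a) If $\varepsilon>\varepsilon_*$, a deterministic method finds an $\varepsilon$-solution of every instance, with a number of calls depending only on $A,R,K_1,K_2,\varepsilon$. If $\varepsilon>R\|A\|(\tau_1+\tau_2)$, this number depends only on $K_1$, $K_2$ and $\varepsilon/(R\|A\|)$.*

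*(b) Let $\dim H_1=\infty$ and $0<\varepsilon<\varepsilon_*$. For every $N$ and every randomized method making at most $N$ calls, there are instances on which its probability of success is arbitrarily small. In these instances $S_i$ is a $K_i$-Lipschitz retraction satisfying both conditions of Definition 2.1.*

*Proof.* By scaling, assume that $R=1$.

(a) Fix $\delta>0$. By Lemma 3.1, we may use solvers satisfying Condition I with constants $K_i+\delta$. Approximating $A$ by a finite rank operator shows that finitely many balls of radius $R_2=\|A\|_e+\delta$ cover $A(B(0,1))$.

For each of their centres $q_2$, run Algorithm 3.1 with $q_1=0$, $R_1=1$ and $\sigma_1=\|A\|$. Return the pair with the smallest residual. All pairs produced lie in $\Omega_1\times\Omega_2$, and (C2) holds in at least one run. Since $\beta\to\varepsilon_*$ as $\delta\to0$, Lemma 3.2 proves the first assertion. For the second, rescale so that $\|A\|=1$, and use a single run with $q_2=0$ and $R_2=1$.

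(b) Choose a unit vector $e$ with $Ae\ne0$, and numbers $a_1,a_2,b\ge0$, such that
$$a_1\|Ae\|+a_2b>\varepsilon.$$
We can arrange that $a_i<\tau_i$ unless $a_i=0$, and that $b<\|A\|_e$ unless $b=0$. Put $f=Ae/\|Ae\|$.

On every closed subspace of finite codimension, $A$ has norm at least $\|A\|_e$. Hence we can choose unit vectors $h_1,h_2,\dots$ with $\|Ah_j\|\ge b$, such that $h_j$ is orthogonal to $e$, to $A^*Ae$, and to $h_k$ and $A^*Ah_k$ for all $k<j$.

Instance $j$ is defined as follows.

- If $a_1>0$, then $\Omega_1$ is the ray from $a_1e$ through $h_j$. Otherwise $\Omega_1$ is the closed span of all the $h_k$.
- If $a_2b>0$, then $\Omega_2$ is the ray from $-a_2bf$ through $Ah_j$. Otherwise $\Omega_2=f^\perp$.

Rays carry the solver of Example 2.4. For the second ray, the data of that example are the vectors $-f$ and $Ah_j/\|Ah_j\|$ and the number $a_2b/\|Ah_j\|\le a_2$. Subspaces carry the metric projection, which does not depend on $j$. The point $x^*=h_j$ solves instance $j$.

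Fix the seed. The null run does not depend on $j$. By (2.1) and Bessel's inequality, each of its queries has a different true answer for at most $m_0$ indices $j$, where $m_0$ depends only on the $a_i$ and $K_i$.

Let $(x,y)$ be the output of the null run. If it is feasible and its component on each ray is the apex, then
$$\langle f,Ax-y\rangle=a_1\|Ae\|+a_2b>\varepsilon.$$
In each space, a point other than the apex lies on at most one of the rays. So the method succeeds for at most $Nm_0+2$ indices $j$. Averaging over the seed and over $j\le J$ gives an instance with success probability at most $(Nm_0+2)/J$, and $J$ is arbitrary. □

**Corollary 3.4.** *Let $\dim H_1=\infty$. Every accuracy $\varepsilon>0$ can be guaranteed with a number of calls independent of the instance if and only if $K_1=1$ and, in addition, $K_2=1$ or $A$ is compact.*

The obstruction does not come from requiring feasible outputs. Under Condition I, any $x\in H_1$ gives the feasible pair $(S_1x,S_2Ax)$, with residual at most
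$$K_1\|A\|\operatorname{dist}(x,\Omega_1)+K_2\operatorname{dist}(Ax,\Omega_2).$$
Theorem 3.3(b) therefore applies to this error measure as well.

### 3.2. Improving a solver in finite dimension

The second algorithm maintains an ellipsoid that describes the answers received so far. Within a dilate of this ellipsoid it can compute distances accurately. It then searches at random for a query that forces the solver to answer outside the dilate.

In this subsection $1<L<K$ are fixed and $d$ is sufficiently large. Implied constants depend only on $K$ and $L$.

**Condition 2**

(C1) $S:\mathbb R^d\to\Omega$ satisfies Condition I with constant $K$.

(C2) $\rho=L/K$, $\ a=\sqrt{L^2-1}$, $\ c=\sqrt{1-\rho^2}$, and $T=\lceil\rho^{-d}\exp(d^{2/3})\rceil$.

(C3) $M=16d$ and $\delta=d^{-4}$. The integer $N_0$ is the least one allowed in Lemma 2.2 for dimension $d$, radius $M$, Lipschitz constant $5d^3$ and accuracy $\delta/(10d^3)$.

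(C4) $\theta_j=\frac{\delta}{2M}\big((K+1)M2^{N_0}\big)^{-j}$ and $\eta=\theta_{d+1}$.

Both $N_0$ and $\log(1/\eta)$ are bounded by polynomials in $d$. For an ellipsoid $E$, let $E^+$ be its dilate by the factor $M$ about its centre.

**Algorithm 3.2** (approximate projection of a point $q$)

**Initialization:** Translate so that $q=0$, and call $s_0=S0$. If $s_0=0$, return it. Otherwise rescale so that $\|s_0\|=d^3$. With $B=B(s_0,4d^3)$, replace $\Omega$ by $\Omega\cap B$ and $S$ by $P_BSP_B$. Set $E=B(s_0,\eta)$.

**Step 1.** While some answer $s$ received so far lies outside $E^+$, replace $E$ by an ellipsoid in $\operatorname{conv}(E\cup\{s\})$ of at least twice the volume (Lemma 3.5).

**Step 2.** Define
$$Q=\Omega\cap E^+,\qquad \kappa=\frac{a\sqrt d}{c\operatorname{dist}(0,Q)},\qquad \varphi(x)=\tfrac12\operatorname{dist}(x,Q)^2+\tfrac\kappa2\|x\|^2. \tag{3.1}$$
Apply Lemma 3.6 with $x=0$, and let $u_0$ be the resulting point.

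**Step 3.** Draw $T$ independent points by Lemma 2.3, with $Y=[-2d^3,2d^3]^d$ and $\Lambda=d^4$. Evaluate the distances in $\varphi$ by Lemma 3.6. Call $S$ at each point drawn.

**Step 4.** Return $Su_0$.

**Interruption rule:** If an answer in Step 2 or Step 3 lies outside $E^+$, go to Step 1 at once.

We check the effect of the truncation. It does not change $\operatorname{dist}(0,\Omega)$, because $P_\Omega0\in B$. Since $B$ is centred at a point of $\Omega$, the new solver takes its values in the new set. By nonexpansiveness of $P_B$, it satisfies the inequality of Condition I with constant $K$ on $B$, and with constant $K+1$ everywhere.

After Step 1 all answers, including $s_0$, lie in $Q$. In particular,
$$d^3/K\le\operatorname{dist}(0,\Omega)\le\operatorname{dist}(0,Q)\le d^3. \tag{3.2}$$

**Lemma 3.5.** *The replacement in Step 1 is always possible, and it occurs at most $\operatorname{poly}(d)$ times in total. After Step 1, $E\subset Q+B(0,\eta)$.*

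*Proof.* In suitable affine coordinates, $E$ is the unit ball and $Me_1\in\operatorname{conv}(E\cup\{s\})$. This convex hull contains
$$\big(1-\tfrac1{2d}\big)E+[0,8e_1].$$
Comparison of support functions shows that this set contains the ellipsoid with centre $4e_1$ and semi-axes $4,1-\frac1{2d},\dots,1-\frac1{2d}$. Its volume is at least twice that of $E$.

By induction, $E$ lies within distance $\eta$ of the convex hull of the answers. This gives the stated inclusion, and also $E\subset B(s_0,5d^3)$. Hence there are at most $d\log_2(5d^3/\eta)$ replacements. □

**Lemma 3.6.** *After Step 1, given any $x$, a deterministic procedure with at most $N_0$ calls either receives an answer outside $E^+$, or finds $u$ with*
$$\operatorname{dist}(u,Q)\le\delta,\qquad \big|\,\|x-u\|-\operatorname{dist}(x,Q)\big|\le\delta.$$

*Proof.* One of the $d+1$ intervals $(\theta_{j+1},\theta_j]$, $0\le j\le d$, contains no semi-axis length of $E$. Let $V$ be the affine space through the centre of $E$ spanned by the semi-axes longer than $\theta_j$, and put $\pi=P_V$. Every point of $Q$ lies within $M\theta_{j+1}\le\delta/2$ of $V$. If $V$ is a single point, return that point.

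Otherwise, use coordinates on $V$ in which $\pi E$ is the unit ball, and let $X$ denote $\pi Q$ in these coordinates. Then $X\subset B(0,M)$. Lemma 3.5 and $\eta\le\theta_j/2$ give $B(0,1)\subset X+B(0,\frac12)$. Comparing support functions, we get $B(0,\frac12)\subset X$.

To test a point $v\in V$, call $Sv$, and stop if $Sv\notin E^+$. Otherwise $Sv\in Q$, and there are two cases.

- If $\|Sv-v\|\le(K+1)M\theta_{j+1}$, then in the new coordinates $v$ is within $(K+1)M\theta_{j+1}/\theta_j=2^{-N_0}$ of $X$.
- If not, then $\operatorname{dist}(v,\Omega)>M\theta_{j+1}$, and so $v\notin\pi Q$.

This is the test required in Lemma 2.2. Apply that lemma, with accuracy $\delta/(10d^3)$, to the function $v\mapsto\|x-v\|$. The map from the new coordinates to the old ones is $5d^3$-Lipschitz. We therefore obtain $u$ with
$$\operatorname{dist}(u,\pi Q)\le\delta/2,\qquad \|x-u\|\le\operatorname{dist}(x,\pi Q)+\delta/2.$$
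The Hausdorff distance between $Q$ and $\pi Q$ is at most $\delta/2$, which gives both estimates. □

The next lemma determines the exponent. Its measure is a tilted form of the density in Hadwiger's formula for the Wills functional [10]. In the proof, we move a typical point by contracting its component normal to $Q$ and sliding it towards a point of $\Omega$.

**Lemma 3.7.** *Let $Q\subset\Omega\subset\mathbb R^d$ be closed convex sets satisfying (3.2) and*
$$\operatorname{dist}(0,Q)\ge L\operatorname{dist}(0,\Omega).$$
*With $\kappa$ and $\varphi$ as in (3.1), let $\mu$ be the probability measure with density proportional to $e^{-\varphi}$. Then the set*
$$W=\{x:\ \|x\|\le2d^3,\ \operatorname{dist}(x,Q)>K\operatorname{dist}(x,\Omega)+1\}$$
*satisfies $\mu(W)\ge\rho^de^{-O(\sqrt d)}$.*

*Proof.* Put
$$p=P_Q0,\qquad z=P_\Omega0,\qquad \ell=\|z-p\|,\qquad \zeta=(z-p)/\ell,\qquad m=-\kappa p.$$
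Since $\|z\|\le\|p\|/L$, the number $\ell$ has order $d^3$, while $\kappa$ has order $d^{-5/2}$. Moreover $\langle p,\zeta\rangle<0$, and the line through $p$ and $z$ passes within $\|p\|/L$ of the origin. Hence
$$\|m\|^2=\frac{a^2d}{c^2},\qquad \langle m,\zeta\rangle\ge\frac aL\|m\|=\frac{a^2\sqrt d}{Lc}. \tag{3.3}$$
For a point $x$, write
$$y=P_Qx,\qquad n=x-y,\qquad v=n-m.$$

*1. Typical points.* The function $\varphi$ is $\kappa$-strongly convex, with minimizer $x_0=p/(1+\kappa)$. Its gradient $n+\kappa x$ is $2$-Lipschitz. For every unit vector $u$, integration by parts gives
$$\mathbb E_\mu\langle\nabla\varphi,u\rangle^2=\mathbb E_\mu\,\partial_u^2\varphi\le2,\qquad \kappa\,\mathbb E_\mu\|x-x_0\|^2\le\mathbb E_\mu\langle\nabla\varphi,x-x_0\rangle=d.$$
Thus $\mathbb E_\mu\|x-p\|^2=O(d^{7/2})$. Since $v=\nabla\varphi-\kappa(x-p)$, also $\mathbb E_\mu\langle v,u\rangle^2=O(1)$. By Markov's inequality, there is a Borel set $G$ with $\mu(G)\ge\frac12$ on which
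$$\|v\|=O(\sqrt d),\quad |\langle v,\zeta\rangle|=O(1),\quad |\langle v,m\rangle|=O(\sqrt d),\quad \|x-p\|=O(d^{7/4}). \tag{3.4}$$
On $G$ we also have $\|n\|=O(\sqrt d)$ and $\|y-p\|=O(d^{7/4})$.

*2. Moving $G$ into $W$.* Put $t_0=Lc\sqrt d$ and $b=\rho^2a\|m\|/L$. For parameters $0<\alpha<1$ and $t\ge t_0$, define
$$\vartheta=\frac{t+b}{\ell},\qquad \xi=\alpha v+\rho^2m-b\zeta,\qquad \Psi_{\alpha,t}(x)=(1-\vartheta)y+\vartheta z+\xi.$$

Fix $x\in G$. Let $\alpha_*=\min\{1,\rho\sqrt d/\|v\|\}$, with $\alpha_*=1$ if $v=0$. By (3.4), $\alpha_*$ is bounded below by a positive constant. Let $\alpha$ be the largest multiple of $1/d$ strictly below $\alpha_*$. Then $\|\xi\|=O(\sqrt d)$, and $\xi$ does not depend on $t$.

Let $t$ be the first of the numbers $t_0,t_0+1,t_0+2,\dots$ for which
$$\operatorname{dist}(\Psi_{\alpha,t}(x),Q)>K\|\xi\|+1. \tag{3.5}$$
We show that it exists. Since $(z-y)/\ell=\zeta+O(d^{-5/4})$, relations (3.3) and (3.4) give $n\ne0$ and $\langle n,z-y\rangle\ge c_1\ell\|n\|$, for a constant $c_1>0$. By property (ii) of projections,
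$$\operatorname{dist}(\Psi_{\alpha,t}(x),Q)\ge\frac{\langle n,\Psi_{\alpha,t}(x)-y\rangle}{\|n\|}\ge c_1t-\|\xi\|.$$
So $t$ exists and $t=O(\sqrt d)$. In particular, $\vartheta=O(d^{-5/2})$ and $\alpha\le1-\frac1d\le1-\vartheta$.

Write $x'=\Psi_{\alpha,t}(x)$ and $D=\operatorname{dist}(x',Q)$. Convexity of $\Omega$ gives $\operatorname{dist}(x',\Omega)\le\|\xi\|$. Also $\|x'-x\|=O(\sqrt d)$, so $\|x'\|\le2d^3$. By (3.5), $x'\in W$.

We have two upper bounds for $D$. First, $x'=y'+w$, where
$$y'=(1-\vartheta)y+\vartheta p\in Q,\qquad w=\alpha v+\rho^2m+t\zeta,\qquad \|y'-y\|=O(1).$$
Second, increasing $t$ by one moves $\Psi_{\alpha,t}(x)$ by at most $2$. Together with the minimality of $t$, these facts give
$$D\le\|w\|,\qquad\text{and}\qquad D\le K\|\xi\|+3\ \text{ if }t>t_0. \tag{3.6}$$

*3. The change in density.* We have $\kappa x=-m+\kappa(x-p)$ and $x'-x=w-n+(y'-y)$. Therefore
$$\tfrac\kappa2\big(\|x'\|^2-\|x\|^2\big)=-\langle m,w-n\rangle+O(\sqrt d).$$
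It follows that
$$\varphi(x')-\varphi(x)=\tfrac12J-\tfrac12\|v\|^2+O(\sqrt d),\qquad J:=D^2-2\langle m,w\rangle+\|m\|^2. \tag{3.7}$$
We claim that
$$J\le\alpha^2\|v\|^2+c^2d+O(\sqrt d). \tag{3.8}$$
Note that $t_0\langle m,\zeta\rangle\ge a^2d$, by (3.3).

Suppose first that $t=t_0$. By (3.4) and (3.6),
$$\begin{aligned}J\le\|w-m\|^2&=\|\alpha v-c^2m+t_0\zeta\|^2\\&\le\alpha^2\|v\|^2+c^2(a^2-2a^2+L^2)d+O(\sqrt d).\end{aligned}$$
This is (3.8), because $L^2-a^2=1$.

Suppose next that $t>t_0$. Since $\rho^2\langle m,\zeta\rangle\ge b$,
$$\|\rho^2m-b\zeta\|^2\le\rho^4\|m\|^2-b^2=\rho^2\|m\|^2/K^2.$$
So (3.4) and (3.6) give
$$D^2\le K^2\alpha^2\|v\|^2+\rho^2\|m\|^2+O(\sqrt d),\qquad \langle m,w\rangle\ge\rho^2\|m\|^2+a^2d-O(\sqrt d).$$
Using $(1-\rho^2)\|m\|^2=a^2d$, we obtain $J\le K^2\alpha^2\|v\|^2-a^2d+O(\sqrt d)$. This gives (3.8) again, because
$$(K^2-1)\alpha^2\|v\|^2\le(K^2-1)\rho^2d=(a^2+c^2)d.$$

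By (3.7), (3.8) and the choice of $\alpha$,
$$\varphi(x')-\varphi(x)+d\log\frac1\alpha\le d\log\frac1{\alpha_*}-\frac{1-\alpha_*^2}2\|v\|^2+\frac{c^2d}2+O(\sqrt d).$$
If $\alpha_*=1$, the main term on the right is $\frac d2(1-\rho^2)\le d\log\frac1\rho$. If $\alpha_*<1$, put $s=\|v\|^2/d$. The main term is then
$$d\log\frac1\rho+\frac d2(\log s-s+1)\le d\log\frac1\rho.$$
In both cases,
$$\alpha^de^{-\varphi(x')}\ge\rho^de^{-O(\sqrt d)}e^{-\varphi(x)}. \tag{3.9}$$

*4. Change of variables.* The pair $(\alpha,t)$ takes $O(d^{3/2})$ values on $G$. Hence it is constant on a Borel set $G'\subset G$ with $\mu(G')\ge c_2d^{-3/2}$, for a constant $c_2>0$. For this pair,
$$\Psi_{\alpha,t}=\alpha I+(1-\vartheta-\alpha)P_Q+\text{constant}.$$
This map is Lipschitz and $\alpha$-strongly monotone. It is therefore injective, and its Jacobian is at least $\alpha^d$ almost everywhere. Since it maps $G'$ into $W$, inequality (3.9) gives
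$$\mu(W)\ge\rho^de^{-O(\sqrt d)}\mu(G').$$
The factor $\mu(G')$ is absorbed in the error term. □

**Theorem 3.8.** *Fix $1<L<K$. Given $q\in\mathbb R^d$ and a $K$-solver for an unknown closed convex set $\Omega$, consider the task of finding $s\in\Omega$ with $\|s-q\|\le L\operatorname{dist}(q,\Omega)$.*

*(a) There is a randomized method with $(K/L)^{d+o(d)}$ calls that always returns a point of $\Omega$. It succeeds with probability $1-o(1)$ as $d\to\infty$, uniformly over all inputs.*

*(b) For $d\ge3$, every randomized method that succeeds with probability at least $2/3$ on all inputs needs at least $\frac23(K/L)^{d-2}$ calls. This holds even for $K$-Lipschitz retractions satisfying Condition I.*

*Proof.* (a) Assume Condition I first, and run Algorithm 3.2. Call each pass through Steps 2 and 3 a *phase*. By Lemma 3.5 there are at most $\operatorname{poly}(d)$ phases. By Lemmas 2.3 and 3.6, the total number of calls is at most $\operatorname{poly}(d)\,T$.

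Condition on the history at the start of a phase in which $\operatorname{dist}(0,Q)\ge L\operatorname{dist}(0,\Omega)$. We show that this phase is interrupted with high probability. We may suppose that Step 2 is completed.

On $Y$, the quantities $\|x\|$, $\operatorname{dist}(x,Q)$ and $\|\nabla\varphi(x)\|$ are $O(d^{7/2})$. Thus $\varphi$ is $d^4$-Lipschitz on $Y$. Errors of size $\delta=d^{-4}$ in $\operatorname{dist}(x,Q)$ and $\operatorname{dist}(0,Q)$ change $\varphi(x)$ by at most $1$.

Let $\tilde\varphi(x)$ be the value computed through Lemma 3.6 if that computation is not interrupted, and let $\tilde\varphi(x)=\varphi(x)$ otherwise. This is a fixed function to which Lemma 2.3 applies. Until an interruption occurs, Step 3 coincides with the sampler for $\tilde\varphi$.

Let $x$ be the centre of a cell that meets $W$. Cells have diameter at most $d^{-4}$, so $x\in B$ and $\operatorname{dist}(x,Q)>K\operatorname{dist}(x,\Omega)$. Therefore $Sx\in\Omega\setminus Q$, and a call at $x$ interrupts the phase. By Lemma 3.7, the probability that the phase is not interrupted is at most
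$$(1-c_0\mu(W))^T\le e^{-d}.$$

A union bound over the phases shows that, with probability $1-o(1)$, the last phase has $\operatorname{dist}(0,Q)<L\operatorname{dist}(0,\Omega)$. In that event, Lemma 3.6 and (3.2) give
$$\|Su_0\|\le\operatorname{dist}(0,Q)+(K+2)\delta\le(L+o(1))\operatorname{dist}(0,\Omega).$$

For a general $K$-solver, use Lemma 3.1 and apply this result with constants $K'>K$ and $1<L'<L$. For large $d$, this solves the stated task with $(K'/L')^{d+o(d)}$ calls. Letting $K'\downarrow K$ and $L'\uparrow L$ slowly enough as $d\to\infty$ proves (a).

(b) Let $L<L'<K$. Use Example 2.4 with $a=\sqrt{L'^2-1}$, apex $p=e$ and uniformly random $h$, and take $q=0$. Then $\operatorname{dist}(0,\Omega)=1/L'$, so the apex is not a valid output. Any other fixed point lies on the ray with probability zero.

Compare the true run with the null run. By (2.2), a method with $N$ calls succeeds with probability at most $N(L'/K)^{d-2}$, on average over $h$. Now let $L'\downarrow L$. □

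### 3.3. The exact exponent for the split problem

Let $H_1=H_2=\mathbb R^d$ and $R=1$. Define $N_d$ as the least $N$ with the following property: for every $A$ with $\|A\|\le1$, some randomized method with $N$ calls finds an $\varepsilon$-solution of each instance with probability at least $2/3$.

**Theorem 3.9.** *Fix $K_1,K_2\ge1$ and $\varepsilon>0$, and let $\lambda$ be given by (1.5). Then*
$$\lim_{d\to\infty}N_d^{1/d}=\lambda.$$
*If $\varepsilon>\tau_1+\tau_2$, then $N_d$ is bounded independently of $d$. If $\varepsilon<\tau_1+\tau_2$, then $\lambda>1$ and $N_d\ge\frac23\lambda^{d-2}$ for all $d\ge3$. This lower bound already holds for $A=I$ and for $K_i$-Lipschitz retractions satisfying Condition I.*

*Proof.* The function $\psi$ is continuous, satisfies $\psi(1)=\tau_1+\tau_2$, and decreases strictly until it reaches zero. For $\varepsilon>\psi(1)$, boundedness of $N_d$ follows from Lemmas 3.1 and 3.2 with $q_i=0$ and $\sigma_i=R_i=1$.

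For the upper bound, let $s>\lambda$, so that $\psi(s)<\varepsilon$. Choose $L_i\ne K_i$ with
$$L_i>\max\{1,K_i/s\},\qquad \sum_i\sqrt{L_i^2-1}<\varepsilon.$$
Run Algorithm 3.1 with the constants $L_i$, and with $q_i=0$ and $\sigma_i=R_i=1$. By Lemma 3.2, a number of steps independent of $d$ suffices. The proof of that lemma uses only that each answer is feasible and obeys the inequality of Condition I.

Supply these answers by Lemma 3.1 if $L_i>K_i$, and by Theorem 3.8(a) if $L_i<K_i$. All of them are correct with probability $1-o(1)$. Since $K_i/L_i<s$, we get $\limsup N_d^{1/d}\le s$. Now let $s\downarrow\lambda$.

For the lower bound, at least one call is needed to produce a feasible pair. This settles the case $\lambda=1$. Otherwise, let $1<s<\lambda$ and put $a_i=\sqrt{(K_i^2/s^2-1)_+}$, so that $a_1+a_2>\varepsilon$.

Take $A=I$, a unit vector $e$, and a uniformly random unit vector $h\perp e$. Let $\Omega_1$ and $\Omega_2$ be the rays through $h$ with apexes $a_1e$ and $-a_2e$, equipped with the solvers of Example 2.4. If $a_i=0$, use instead $\Omega_i=e^\perp$ with the metric projection. In every case $x^*=h$ is a solution.

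For each ray, $\sqrt{1+a_i^2}/K_i=1/s$. By (2.2), a run with $N$ calls differs from the null run with probability at most $Ns^{-(d-2)}$. Almost surely, the output of the null run is feasible only if its component on each ray is the apex. In that case $\langle e,x-y\rangle=a_1+a_2>\varepsilon$. Hence $N\ge\frac23s^{d-2}$, and we let $s\uparrow\lambda$. □

**Example 3.10.** Let $K_1=K_2=K$. The complexity is bounded for $\varepsilon>2\sqrt{K^2-1}$. For each fixed $0<\varepsilon<2\sqrt{K^2-1}$, it is
$$\Big(\frac{K}{\sqrt{1+\varepsilon^2/4}}\Big)^{d+o(d)}.$$
For $K=1.01$ the threshold is about $0.2835$. Thus solvers that overshoot the true distance by only one percent can make a residual of $0.28$ exponentially expensive.

## Conclusions

For convex solution sets and solvers satisfying (1.3), formula (1.4) gives the accuracy threshold when $H_1$ is infinite-dimensional. Formula (1.5) gives the worst-case exponential cost of passing the corresponding threshold in $\mathbb R^d$. In particular, the constant $1$ in the Fejér-type estimates behind methods such as those of [7] cannot be replaced by any larger constant for the first solver, if every accuracy is to be guaranteed by a bounded number of calls in infinite dimension.

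The results have three limitations. Theorem 3.3 does not decide the case $\varepsilon=\varepsilon_*$. The lower bounds concern guaranteed numbers of calls, and do not exclude convergence without a rate. The upper bounds of Theorems 3.8 and 3.9 are asymptotic for fixed constants and use randomization, and we do not know whether deterministic methods attain the same exponents.
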